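# Non-monotone Direct Search Finds Every Convex Well of a Multimodal Function at a Cost Polynomial in the Dimension and the Inverse Volume Share

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the number of evaluations needed to locate minimizers of a black-box multimodal function on a convex body in $\mathbb R^n$. A *well* is a nested family of convex sets inside the level sets of the function. It has *share* $\alpha$ if it fills at least that fraction of each level set, down to a target level. We prove that a non-monotone random direct search reaches the bottom of any given well, with probability at least $1/2$, at a cost polynomial in $n$, $1/\alpha$ and $\log(1/v)$, where $v$ is the relative volume of the bottom. The search only compares function values, the well may be arbitrarily ill conditioned, and the rest of the function need only be measurable. For well rounded level sets of a convex majorant and a known target value, the cost is linear in $1/\alpha$, and $1/(6\alpha)$ evaluations are necessary in the worst case. A population version needs the share only within the well's own valley, so it also finds non-global minimizers. For a minimum of $k$ quasi-convex functions it returns at most $k$ points, at a cost that is also polynomial in $k$.

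**Keywords** Derivative free · Non-monotone search · Multiple minima · Evaluation complexity · Random walks

## 1 Introduction

We study the multiple minima problem (MMP)

$$\text{(MMP)}\qquad \text{list the best local minimizers of } f(x),\quad x\in\mathcal E ,$$

where $\mathcal E\subset\mathbb R^n$ is compact, convex and has non-empty interior. A typical case is a polytope given by bounds and linear constraints. We write $|A|=\operatorname{vol}(A)/\operatorname{vol}(\mathcal E)$. All sets and functions are Borel.

**Assumption A0:** The function $f:\mathcal E\to\mathbb R$ is accessible only through its values. The set $\mathcal E$ is known, and we can test membership and draw uniform points from it. The cost of an algorithm is its number of evaluations of $f$.

García-Palomares, García-Urrea and Rodríguez-Hernández [10] attack MMP with a reference value that permits uphill moves, a population of points, and a rule that prunes the population. Their convergence theory concerns stationary points, and their strategies for multiple minima are heuristic. Their experiments raise two questions: which minima can such a method find within a reasonable budget, and how can the population be pruned without losing them? We answer in terms of the following notion.

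**Definition 1** Let $g:\mathcal E\to\mathbb R$ be quasi-convex with $f\le g$, let $K(t)=\{x\in\mathcal E: g(x)<t\}$, and let $0<\alpha\le1$. The pair $(g,t_*)$ is an *$\alpha$-well* of $f$ if

$$|K(t)|\ \ge\ \alpha\,|\{f\le t\}|\qquad\text{for all } t\ge t_* . \tag{1}$$

The set $K(t_*)$ is the *floor* of the well.

The algorithm knows nothing about $g$. The remaining fraction of each level set is arbitrary: it may contain exponentially many local minima, bottlenecks or decoy wells. We prove the following.

- Given $\alpha$ and $v$, a direct search reaches the floor of any $\alpha$-well with $|K(t_*)|\ge v$, with probability at least $1/2$, in $\operatorname{poly}(n,1/\alpha,\log(1/v))$ evaluations (Theorem 1).
- If $g$ is convex, the sets $K(t)$ are well rounded and $t_*$ is known, the cost is linear in $1/\alpha$. This dependence is optimal (Theorems 2 and 3).
- With a population, the level set in (1) can be replaced by the valley that contains the well. The cost is then also polynomial in the size of the pruned population, which is at most $k$ for a minimum of $k$ quasi-convex functions (Theorem 4).

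Pure adaptive search [24] needs a number of iterations linear in $n$ on Lipschitz functions, but it assumes that uniform points of a level set are available. Random walks give polynomial bounds for convex problems [4], for nearly convex ones [3], and for sampling mixtures of translates of a strongly log-concave density [11]. General analyses of tempering [23] and of "go with the winners" [1, 9] involve a balance parameter akin to $\alpha$, and they require good mixing in every mode or component. All these results constrain the whole landscape. A slowly mixing chain is also known to equilibrate conditionally on a well connected subset [8, 15], but this does not by itself say that the subset is visited. To our knowledge, Theorem 1 is the first polynomial bound that assumes only one convex well and its volume share.

The moves we use are borrowed. Walking up and down a weighted ladder of level sets is diffusive nested sampling [7], a form of simulated tempering [16]. The weights are adjusted in the spirit of [22], and the idea that rough weights suffice when the walk can backtrack goes back to [19]. Differences of population members are the directions of differential evolution [20]. Our contribution is a way of combining these moves that can be analyzed without proving that the walk mixes.

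Section 2 describes and analyzes the basic iteration. Section 3 gives the complete algorithm and the lower bound. Section 4 treats multiple minima, Section 5 applies the results to concrete classes, and Section 6 discusses limitations.

## 2 Algorithmic description

We first show that the weights can be calibrated for any function. We then show that a calibrated walk descends every well for which it has suitable directions, and that a population supplies such directions.

### 2.1 Basic iteration

A *ladder* consists of reference values $\varphi_1\ge\dots\ge\varphi_\ell$, positive weights $w_1,\dots,w_\ell$, and finite direction sets $Q_1,\dots,Q_\ell$. Put $S_i=\{x\in\mathcal E:f(x)<\varphi_i\}$, $S_0=\mathcal E$ and $w_0=1$. The states are the pairs $(x,i)$ with $x\in S_i$, and $i$ is the *level*. All pairs $(x,0)$ are identified with a single state $o$. Figure 1 describes one iteration, which costs at most one evaluation.

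```
State (x,i).  If i = 0, first draw x uniformly from E.
Do one of the following, each with probability 1/3.
 POLL   If i > 0, draw d from Q_i and τ from [-1,1], uniformly.
        If x + τd ∈ S_i, replace x by x + τd.
 LOWER  If i < ℓ and x ∈ S_{i+1}, replace i by i+1
        with probability min(1, w_{i+1}/w_i).
 RAISE  If i > 0, replace i by i-1
        with probability min(1, w_{i-1}/w_i).
```
**Fig. 1** Basic iteration

Let $\mu$ be the measure with $\mu(o)=1$ that equals $w_i|\cdot|$ on level $i\geq 1$. The transition operator $\mathsf P$ is reversible with respect to $\mu$. For a function $u$ of the state, write $u_i=u(\cdot,i)$, so that $u_0\equiv u(o)$. With $dx$ denoting the measure $|\cdot|$, the Dirichlet form $\mathcal D(u)=\langle u,(I-\mathsf P)u\rangle_\mu$ is

$$\begin{aligned}\mathcal D(u)={}&\sum_{i=1}^{\ell}\frac{\min(w_{i-1},w_i)}3\int_{S_i}(u_i-u_{i-1})^2dx\\&+\sum_{i=1}^{\ell}\frac{w_i}{6\,\#Q_i}\sum_{d\in Q_i}\int_0^1\!\!\int_{x,\,x+\tau d\in S_i}\big(u_i(x+\tau d)-u_i(x)\big)^2dx\,d\tau .\end{aligned}\tag{2}$$

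A *run* starts at $o$ and, before each iteration, stops with probability $\lambda=1/(T+1)$. Its expected length is $T$.

For a set $A$ of states with $o\notin A$, let $u^A(y)$ be the probability that the walk started at $y$ reaches $o$ before it stops or enters $A$. Thus $u^A(o)=1$, and $u^A=0$ on $A$. Put

$$h=u^{\emptyset},\qquad M=\int h\,d\mu .$$

The number $M$ measures only the states that communicate with $o$ within about $T$ iterations.

**Lemma 1** *The last state of a run has law $h\mu/M$. For every $A$,*

$$\Pr(\text{the run avoids }A)\ \mathcal D(u^A)\ \le\ M/T. \tag{3}$$

*In particular, $\mathcal D(h)\le M/T$.*

*Proof* Write $u=u^A$. Let $G$ be the expected number of visits to $o$ before the run stops or enters $A$. Each visit is followed by another with probability $(1-\lambda)\mathsf Pu(o)$. Since $u=(1-\lambda)\mathsf Pu$ outside $A\cup\{o\}$, and $u=0$ on $A$,

$$\frac1G=1-(1-\lambda)\mathsf Pu(o)=\langle u,\,u-(1-\lambda)\mathsf Pu\rangle_\mu\ \ge\ (1-\lambda)\mathcal D(u).$$

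Split the run at its last visit to $o$ and reverse the final piece. Reversibility and $\mu(o)=1$ give

$$\Pr(\text{the run avoids $A$ and ends in }dy)=G\lambda\,u(y)\,\mu(dy).$$

For $A=\emptyset$ this has total mass one, which proves the first claim. In general $u\le h$, so the run avoids $A$ with probability at most $G\lambda M$. Since $\lambda/(1-\lambda)=1/T$, we obtain (3). □

Figure 2 chooses the weights. Its parameters are an integer $L\ge\ell$ and a tolerance $\eta\in(0,1)$. Put $N_0=\lceil72L^2\ln(8L^3/\eta)\rceil$.

```
1. Set w_i = 2^L for i = 1,...,ℓ.
2. REPEAT at most L^2 + 1 times
3.    Make N_0 runs. Let r_i be the fraction that end at level i.
4.    IF r_i ≥ 2 r_0 + 1/(4L) for some i ≥ 1, halve one such w_i
5.    ELSE stop.
```
**Fig. 2** Calibration

**Lemma 2** *If $|S_\ell|\ge2^{-L}$, then for any $T>0$, with probability at least $1-\eta$, the final weights satisfy*

$$w_i|S_i|\ge1\quad(0\le i\le\ell),\qquad M\le6L. \tag{4}$$

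*Proof* Let $p_i$ be the probability that a run ends at level $i$ under the current weights. At most $4L^3$ such probabilities are estimated. By Hoeffding's inequality, all estimates have error at most $1/(12L)$ with probability at least $1-\eta$. Assume this event.

Lemma 1 gives $p_0=1/M$ and $p_i/p_0\le w_i|S_i|$. A weight is halved only when $p_i\ge2p_0$, so the initial inequality $w_i|S_i|\ge1$ is preserved. In particular $w_i\ge1$. There are therefore at most $L^2$ halvings, and line 5 is reached.

At that moment $p_i\le2p_0+1/(2L)$ for all $i\ge1$. Summing gives $1\le(2L+1)p_0+1/2$, hence $M\le6L$. □

**Remark 1** The walk may miss almost all of $S_i$, so the weights need not estimate the volumes. The two bounds in (4) are nevertheless enough. The first gives every well a large weight, and the second limits the weight of the states that the walk actually reaches.

### 2.2 Convex wells

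Let $\Lambda\ge1$. A direction set is *$\Lambda$-adapted* to a convex set $K$ if it contains a basis $d_1,\dots,d_n$ in whose coordinates $K$ has diameter at most $\Lambda$ and contains an axis-parallel cube of side $1/\Lambda$.

We use the Payne–Weinberger inequality [17, 2]: if $u$ is Lipschitz, with mean $c$, on a convex domain of diameter at most $\Lambda$, then $\int(u-c)^2\le(\Lambda/\pi)^2\int\|\nabla u\|^2$.

**Lemma 3** *Let $d_1,\dots,d_n$ be such a basis, let $u:K\to[0,1]$, and put*

$$J_j(\tau)=\frac1{|K|}\int_{x,\,x+\tau d_j\in K}\big(u(x+\tau d_j)-u(x)\big)^2dx,\qquad J=\sum_{j=1}^n\int_0^1J_j(\tau)\,d\tau .$$

*For every $\theta\in(0,1)$, the variance of $u$ on $K$ is at most $\theta+3n^3\Lambda^5\theta^{-3}J$.*

*Proof* Use the coordinates of the basis, with the origin placed so that $[0,1/\Lambda]^n\subseteq K$. Let $K'=(1-\theta/n)K$ and $\delta=\theta/(n\Lambda)$. Then $K'+[0,\delta]^n\subseteq K$ and $|K'|\ge(1-\theta)|K|$.

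For $x\in K'$, let $\tilde u(x)$ be the mean of $u$ on $x+[0,\delta]^n$. This function is Lipschitz. Changing one coordinate at a time and applying Cauchy–Schwarz gives

$$\frac1{|K|}\int_{K'}(u-\tilde u)^2\le\frac n\delta\,J .$$

The derivative $\partial_j\tilde u$ is an average of difference quotients of $u$ with step $\delta d_j$. By convexity of $K$, we have $J_j(\delta)\le2J_j(\tau)+2J_j(\delta-\tau)$ for $0\le\tau\le\delta$. Averaging over $\tau$ yields

$$\frac1{|K|}\int_{K'}\|\nabla\tilde u\|^2\le\delta^{-2}\sum_jJ_j(\delta)\le4\delta^{-3}J .$$

Let $c\in[0,1]$ be the mean of $\tilde u$ on $K'$. Then

$$\frac1{|K|}\int_K(u-c)^2\le\theta+\Big(\frac{2n}\delta+\frac{8\Lambda^2}{\pi^2\delta^3}\Big)J\le\theta+3\Lambda^2\delta^{-3}J .$$

The variance is no larger than the left side. □

The next lemma uses two conditions on the ladder, with $0<a\le1$.

**A1.** There are convex sets $\mathcal E=K_0\supseteq K_1\supseteq\dots\supseteq K_\ell$ such that $K_i\subseteq S_i$, $|K_i|\ge\alpha|S_i|$ and $|K_i|\ge a|K_{i-1}|$ for $i\ge1$.

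**A2.** Each $Q_i$ has at most $q$ elements and is $\Lambda$-adapted to $K_i$.

We set

$$\theta=\frac{a^3}{(24L)^2},\qquad\Gamma=\frac{18n^3\Lambda^5q}{\theta^4},\qquad T=\frac{6L\Gamma}{\alpha\eta}. \tag{5}$$

**Lemma 4** *Assume A1, A2, $\ell\le L$, (4) and (5). Let $Z\subseteq S_\ell$.*

*(a) If $Z\subseteq K_\ell$ and $|Z|\ge|K_\ell|/4$, a run ends in $Z\times\{\ell\}$ with probability at least $\alpha/(48L)$.*

*(b) A run ends in $Z\times\{\ell\}$ with probability at most $2|Z|/|K_\ell|$.*

*(c) If $Z\subseteq K_\ell$ and $|Z|\ge a|K_\ell|$, a run visits $Z\times\{\ell\}$ with probability at least $1-\eta$.*

*Proof* Let $u$ take values in $[0,1]$, with $u(o)=1$, and let $\bar u_i$ be the mean of $u_i$ on $K_i$. We claim that

$$\mathcal D(u)\le\alpha/\Gamma\quad\Longrightarrow\quad\bar u_\ell\ge1-a/8. \tag{6}$$

All integrands in (2) are non-negative, so we may discard everything outside the sets $K_i$. By A1 and (4),

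$$w_i|K_i|\ge\alpha,\qquad \min(w_{i-1},w_i)|K_i|\ge\alpha a .$$

The second sum in (2) shows that the quantity $J$ for $u_i$ on $K_i$ is at most $6q/\Gamma$. By Lemma 3, the variance of $u_i$ on $K_i$ is at most $2\theta$. This also holds for the constant $u_0$. Hence the mean of $(u_{i-1}-\bar u_{i-1})^2$ on $K_i$ is at most $2\theta/a$.

The first sum in (2) shows that the mean of $(u_i-u_{i-1})^2$ on $K_i$ is at most $3/(a\Gamma)\le\theta/a$. Therefore

$$|\bar u_i-\bar u_{i-1}|\le3\sqrt{\theta/a}=a/(8L),$$

and (6) follows by summation.

Lemma 1 gives $\mathcal D(h)\le6L/T\le\alpha/\Gamma$, so $\bar h_\ell\ge7/8$. A run ends in $Z\times\{\ell\}$ with probability $(w_\ell/M)\int_Zh_\ell$. In case (a) the integral is at least $|K_\ell|/8$, which proves (a). Taking $Z=K_\ell$ shows that $w_\ell/M\le8/(7|K_\ell|)$, which proves (b).

In case (c), let $A=Z\times\{\ell\}$. The mean of $u^A_\ell$ on $K_\ell$ is at most $1-a$, so $\mathcal D(u^A)>\alpha/\Gamma$ by (6). By (3), the run avoids $A$ with probability at most $6L\Gamma/(\alpha T)=\eta$. □

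### 2.3 Search directions

The shape of a well is unknown, and we cannot tell which members of a population lie in it. Using all differences of members avoids both difficulties.

**Lemma 5** *Let $K'\subseteq K\subseteq\mathcal E$ be convex, with $|K'|\ge a|K|>0$. Suppose that the finite set $Y$ meets $K\cap H$ for every open half-space $H$ with $|K\cap H|\ge|K|/4$. Then $Y-Y$ is $(4n^3/a)$-adapted to $K'$.*

*Proof* Fix a direction. The closure of $K$ contains two cones over its largest orthogonal section, whose heights add up to the width of $K$. Hence a slab whose width is $\omega$ times that of $K$ contains at most a fraction $n\omega$ of $K$. It follows that, in every direction,

$$\operatorname{width}(Y\cap K)\ge\frac{\operatorname{width}(K)}{2n},\qquad\operatorname{width}(K')\ge\frac an\operatorname{width}(K).$$

Indeed, if the first inequality failed, one of the two half-spaces outside the slab spanned by $Y\cap K$ would contain more than a quarter of $K$.

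Choose $y_0,\dots,y_n\in Y\cap K$ spanning a simplex of maximal volume. Use coordinates with origin $y_0$ and basis $d_j=y_j-y_0$. All points of $Y\cap K$ have coordinates in $[-1,1]$, since otherwise exchanging a vertex would increase the volume. Thus $K$ has width at most $4n$ along each axis, and diameter at most $4n^{3/2}$.

The set $K$ contains the standard simplex, so all its widths are at least $n^{-1/2}$. Those of $K'$ are then at least $an^{-3/2}$. The distance from the centroid of a convex body to a supporting hyperplane is at least $1/(n+1)$ of the corresponding width. Hence $K'$ contains an open ball of radius $an^{-3/2}/(n+1)$, and therefore a cube of side $a/(4n^3)$. □

To verify the hypothesis of Lemma 5 we use the $\varepsilon$-net theorem [12, 5]. There is an absolute constant $C_0$ with the following property. For $p,\eta\le1/2$ and a suitably measurable family of sets of VC dimension at most $d$, any $C_0(d/p)\ln(1/(p\eta))$ or more independent samples meet every member of probability at least $p$, except with probability at most $\eta$. We apply it to the intersections of half-spaces with a fixed set, together with one further set. This family has VC dimension at most $n+2$.

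## 3 Algorithm

### 3.1 Arbitrary wells

The input is $\alpha,v\in(0,1]$. Define

$$L=\lfloor\log_2(1/v)\rfloor+1,\quad\eta=\frac1{20L},\quad p=\frac\alpha{48L},\quad N=\Big\lceil\frac{C_0(n+2)}p\ln\frac1{p\eta}\Big\rceil,$$

$$a=\frac{\alpha^2\eta}{8N},\qquad\Lambda=\frac{4n^3}a,\qquad q=N^2 .$$

Take $T$ from (5), and set the budget

$$B=4\big\lceil N+L\big((L^2+1)N_0+N\big)T\big\rceil .$$

It is bounded by a polynomial of absolute degree in $n$, $1/\alpha$ and $L$.

```
1. Let Y_0 consist of N uniform points of E. Set φ_1 = +∞.
2. FOR ℓ = 1,...,L
3.    Q_ℓ = Y_{ℓ-1} - Y_{ℓ-1}.
4.    Calibrate the ladder with levels 1,...,ℓ (Fig. 2).
5.    Make N runs. Let Y_ℓ be the end points that lie at level ℓ.
6.    IF Y_ℓ is empty, stop.
7.    φ_{ℓ+1} = min { f(y) : y ∈ Y_ℓ }.
Stop in any case after B evaluations. Return all evaluated points.
```
**Fig. 3** Main algorithm

The algorithm is affine invariant, evaluates $f$ only at feasible points, and uses the values only through comparisons.

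**Theorem 1** *Assume A0. Let $(g,t_*)$ be an $\alpha$-well of $f$ with $|K(t_*)|\ge v$. Let $Z\subseteq K(t_*)$ satisfy $|Z|\ge(\alpha/4)|K(t_*)|$; for example, $Z$ may be the whole floor. With probability at least $1/2$, the algorithm of Figure 3 evaluates $f$ at a point of $Z$. It uses at most $B=\operatorname{poly}(n,1/\alpha,\log(1/v))$ evaluations.*

*Proof* Without the budget, the expected cost is at most $B/4$, so the cost exceeds $B$ with probability at most $1/4$. It suffices to show that the algorithm without a budget fails with probability at most $1/4$.

Put $K_0=\mathcal E$ and $K_i=K(\varphi_i)$. Call stage $\ell$ *regular* if

- $\varphi_\ell\ge t_*$ and $|K_\ell|\le2^{1-\ell}$;
- for $1\le i\le\ell$, we have $|K_i|\ge a|K_{i-1}|$, and $Q_i$ is $\Lambda$-adapted to $K_i$.

By (1), a regular stage satisfies A1 and A2. It also has $|S_\ell|\ge|K_\ell|\ge v>2^{-L}$, so stage $L+1$ cannot be regular. Since $K_1=\mathcal E$, the $\varepsilon$-net theorem and Lemma 5 make stage 1 regular with probability at least $1-\eta$.

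Condition on the history up to a regular stage $\ell$. Except with probability at most $4\eta$, the following four statements hold.

1. The weights satisfy (4), by Lemma 2.
2. The set $Y_\ell$ satisfies the hypothesis of Lemma 5 for $K_\ell$. It also contains a point whose value is at most a fixed median of $f$ on $K_\ell$. This follows from Lemma 4(a) and the $\varepsilon$-net theorem.
3. Every $y\in Y_\ell$ satisfies $|\{f\le f(y)\}|>\eta|K_\ell|/(2N)$. Indeed, the points that violate this form a set of volume at most $\eta|K_\ell|/(2N)$, and Lemma 4(b) applies to each of the $N$ runs.
4. If $|Z|\ge a|K_\ell|$, the first run of line 5 visits $Z$. This is Lemma 4(c), since $Z\subseteq K(t_*)\subseteq K_\ell$.

Suppose first that $\varphi_{\ell+1}<t_*$. By (1) and statement 3,

$$|Z|\ge\frac{\alpha^2}4|\{f\le t_*\}|\ge\frac{\alpha^2}4|\{f\le\varphi_{\ell+1}\}|\ge a|K_\ell| .$$

By statement 4, $Z$ has been visited.

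Suppose instead that $\varphi_{\ell+1}\ge t_*$. Then (1) and statement 3 give $|K_{\ell+1}|\ge a|K_\ell|$. Since $K_{\ell+1}\subseteq K_\ell\cap\{f<\varphi_{\ell+1}\}$, statement 2 gives $|K_{\ell+1}|\le|K_\ell|/2$. By Lemma 5, $Y_\ell-Y_\ell$ is $\Lambda$-adapted to $K_{\ell+1}$. Thus stage $\ell+1$ is regular.

The second case cannot occur at $\ell=L$. Hence $Z$ is visited, except with probability at most $(4L+1)\eta\le1/4$. □

**Remark 2** The algorithm does not depend on the well. Therefore $\lceil\log_2(k/\gamma)\rceil$ independent repetitions reach the floors of any $k$ such wells with probability at least $1-\gamma$.

### 3.2 Dependence on the share

When the reference values and directions can be fixed in advance, only one factor $1/\alpha$ remains.

**Theorem 2** *Assume A0, and let $(g,t_*)$ be an $\alpha$-well with $g$ convex. Suppose that we know $\alpha$, $t_*$ and positive numbers $\varepsilon,\Delta,\kappa$ such that*

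- *$g(x^\circ)\le t_*-\varepsilon$ at some unknown point $x^\circ$, and $g<t_*+\Delta$ on $\mathcal E$;*
- *for every $t\ge t_*$, the set $K(t)$ contains a Euclidean ball of radius $\operatorname{diam}K(t)/\kappa$.*

*Then $\alpha^{-1}\operatorname{poly}(n,\kappa,\log(2+\Delta/\varepsilon))$ evaluations suffice to evaluate a point of the floor with probability at least $1/2$.*

*Proof* Let $\ell$ be the least integer with $\varepsilon(1+1/n)^\ell\ge\varepsilon+\Delta$. For $0\le i\le\ell$, set

$$\varphi_i=t_*-\varepsilon+\varepsilon(1+1/n)^{\ell-i},\qquad K_i=K(\varphi_i).$$

Then $K_0=\mathcal E$, and $K_\ell$ is the floor. Convexity gives $K_i\supseteq x^\circ+\frac n{n+1}(K_{i-1}-x^\circ)$. Thus A1 holds with $a=1/3$, and $\operatorname{diam}K_i\ge2^{-\ell}\operatorname{diam}\mathcal E$.

Let every $Q_i$ consist of the coordinate vectors $2^{-r}(\operatorname{diam}\mathcal E)e_j$, for $0\le r\le\ell$ and $1\le j\le n$. One of these lengths lies between $\operatorname{diam}K_i$ and $2\operatorname{diam}K_i$. Hence A2 holds with $\Lambda=2\kappa\sqrt n$ and $q=n(\ell+1)$.

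Take $L=2\ell$ and $\eta=1/8$, calibrate, and make one more run. By Lemmas 2 and 4(c), the floor is visited with probability at least $3/4$. The expected cost is at most $((L^2+1)N_0+1)T$. Here $L$, $N_0$ and $\Gamma$ are polynomially bounded and do not depend on $\alpha$. Stopping at four times this bound loses at most another $1/4$ of probability. □

**Theorem 3** *Let $n\ge2$ and $\alpha\le1/4$, and let $\mathcal E$ be the Euclidean unit ball. There is a family of functions, each a minimum of two convex functions, with $\alpha$-wells that satisfy the hypotheses of Theorem 2 for common values of $t_*,\varepsilon,\Delta$, with $\kappa=4$ and $\log(\Delta/\varepsilon)=O(\log(n/\alpha))$. Any randomized algorithm that evaluates a point of the floor with probability at least $1/2$ on every member needs a budget of at least $1/(6\alpha)$.*

*Proof* Define $s>1$ by $s^{-n}=2\alpha$. Put $r=(1-1/s)/(3n)$ and $t_*=r/2$. For $r\le\|c\|\le er$, let

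$$g_c(x)=s\|x-c\|,\qquad f_c(x)=\min\{\|x\|,\,g_c(x)\}.$$

For $0<t\le1$, the ball of radius $t/s$ about $c$ lies in $\mathcal E$. So $|K(t)|=2\alpha t^n$, while $|\{f_c\le t\}|\le2t^n$. For $t>1$ we have $|K(t)|\ge2\alpha$. Thus $(g_c,t_*)$ is an $\alpha$-well.

With $\rho=\min(t/s,1)$, the set $K(t)$ has diameter at most $2\rho$ and contains $c+(\rho/2)(\mathcal E-c)$. We may therefore take $\kappa=4$, $\varepsilon=t_*$ and $\Delta=2s$. The bound on $\log(\Delta/\varepsilon)$ follows from $1-1/s\ge1/(2n)$.

Choose the direction of $c$ uniformly and, independently, $\ln\|c\|$ uniformly in $[\ln r,1+\ln r]$. For a fixed $x$, we have $f_c(x)\ne\|x\|$ only if $\|x-c\|<\|x\|/s$. This imposes two conditions on $c$.

First, its direction lies in a cap whose angular radius has sine $1/s$. The cap has at most the area of a hemisphere of radius $1/s$, so its probability is at most $s^{1-n}/2$. Second, $\ln\|c\|$ lies in an interval of length $\ln\frac{s+1}{s-1}$. This has probability at most $\min(1,\frac2{s-1})\le3/s$. Hence

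$$\Pr\big(f_c(x)\ne\|x\|\big)\le3\alpha .$$

Every point of the floor satisfies $f_c(x)<t_*<\|x\|$. Fix the random choices of the algorithm and run it on the function $\|x\|$. It makes the same queries on $f_c$ until an answer differs. With budget $B'$, its success probability averaged over $c$ is therefore at most $3\alpha B'$. □

**Remark 3** In this family the global minimizer $0$ is known in advance, and finding the second one may take exponentially many evaluations. This quantifies the observation in [10] that listing minimizers costs more than finding one.

## 4 Multiple minima

Multistart methods with clustering [18, 14, 13] find all local minima in the limit, under regularity assumptions. Their guarantees rely on uniform samples falling in each region of attraction, and Section 5 shows that this can take exponential time even when $\alpha$ is of order $1/n$.

Theorem 1 has a different limitation. The share of a non-global well tends to zero near its bottom, because deeper wells still have positive volume there. We remove this limitation by comparing each well only with its own valley.

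### 4.1 Valleys and pruning

Fix an integer $m\ge1$, and define the *barrier*

$$b(x,y)=\max_{0\le j\le m}f\big(x+\tfrac jm(y-x)\big).$$

This is the quantity examined by the hill-valley test [21]. Two points of $\{f\le t\}$ lie in the same *valley* at level $t$ if they are joined by a finite chain of points whose consecutive barriers are at most $t$. In particular, a valley cannot cross a gap of the level set wider than $\operatorname{diam}(\mathcal E)/m$.

If $g\ge f$ is quasi-convex, then $b(x,y)\le\max(g(x),g(y))$. Hence, when $K(t)$ is non-empty, the set $\{g\le t\}$ lies in a single valley, denoted by $V(t)$.

**Definition 2** For such a $g$, the pair $(g,t_*)$ is a *local $\alpha$-well* if $K(t_*)\neq\emptyset$ and $|K(t)|\ge\alpha|V(t)|$ for all $t\ge t_*$.

Order a finite population $P$ by increasing $f$, breaking ties in a fixed way. We *prune* $x$ if some earlier $y$ satisfies $b(x,y)\le f(x)$. The remaining points are the *leaders*.

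**Lemma 6** *Every $x\in P$ is joined to a leader by a chain in $P$ whose barriers are at most $f(x)$. If $f$ is a minimum of $k$ quasi-convex functions, there are at most $k$ leaders.*

*Proof* For the first claim, pass repeatedly from a pruned point to the earlier point that prunes it. For the second, assign each point to a function that attains the minimum there. If $y$ precedes $x$ and both are assigned to $g$, then $b(x,y)\le\max(g(x),g(y))=f(x)$, so $x$ is pruned. □

### 4.2 Description of the code

For a leader $z$, let $F_z(x)$ be the least possible value of the largest barrier along a chain from $z$ to $x$ that has at least one step and all intermediate points in $P$. Once the barriers within $P$ are known, one value of $F_z$ costs at most $(m+1)\,\#P$ evaluations of $f$.

In Figure 4, $L$ and $B$ are as in Section 3.1, $\gamma\in(0,1)$, and $R=\lceil8(L+\ln(1/\gamma))\rceil$. Pruned points start no searches, but they stay in $P$ as links.

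```
1. Let P consist of one point of E.
2. REPEAT R times
3.    For each leader z of P, apply Fig. 3 to F_z, with input α, v.
4.    Add to P all the points returned in line 3.
5. Return the leaders of P.
```
**Fig. 4** Algorithm that lists multiple minima

**Theorem 4** *Assume A0, and let $(g,t_*)$ be a local $\alpha$-well with $|K(t_*)|\ge v$. With probability at least $1-\gamma$, the final population meets $K(t_*)$, and the returned list contains a point $z\in V(t_*)$ with $f(z)<t_*$.*

*If there are never more than $k$ leaders, the cost is at most*

$$2(m+1)(1+RkB)^2=\operatorname{poly}\big(n,k,m,1/\alpha,\log(1/v),\log(1/\gamma)\big).$$

*This bound always holds when $f$ is a minimum of $k$ quasi-convex functions.*

*Proof* At the start of a round, let $y$ minimize $g$ on $P$, and put $s=g(y)$. Suppose that $s\ge t_*$. We show that the round reduces $|K(s)|$ by a factor of at least two, with conditional probability at least $1/2$.

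Lemma 6 joins $y$ to a leader $z$ with barriers at most $f(y)\le s$. Appending a step from $y$ to $x$ shows that

$$F_z(x)\le\tilde g(x):=\max(g(x),s).$$

The function $\tilde g$ is quasi-convex. For $t>s$ we have $\{\tilde g<t\}=K(t)$ and $z\in V(t)$, hence $\{F_z\le t\}\subseteq V(t)$. Thus $(\tilde g,t')$ is an $\alpha$-well of $F_z$, in the sense of Definition 1, for every $t'>s$. Its floor has volume at least $v$.

As $t'\downarrow s$, the volume $|K(t')|$ tends to $|\{g\le s\}|\le|V(s)|\le|K(s)|/\alpha$. Fix $t'$ with $|K(t')|\le2|K(s)|/\alpha$. Let $Z$ be the part of $K(s)$ where $g$ is at most a median of $g$ on $K(s)$. Then

$$|Z|\ge|K(s)|/2\ge(\alpha/4)|K(t')| .$$

By Theorem 1, the call for $z$ returns a point $y'\in Z$ with probability at least $1/2$. Such a point satisfies $|K(g(y'))|\le|K(s)|/2$, as required.

The value $s$ never increases. After $L$ successful rounds we have $|K(s)|\le2^{-L}<v$, which forces $s<t_*$. By Hoeffding's inequality, a binomial variable with parameters $(R,1/2)$ is less than $L$ with probability at most $e^{-R/8}\le\gamma$. Hence the final population meets $K(t_*)$ with probability at least $1-\gamma$. Lemma 6 then supplies the required leader.

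Finally, $\#P\le1+RkB$. The barriers within $P$ cost at most $(m+1)(1+RkB)^2$ evaluations, and so do all the values of the functions $F_z$. The last statement is Lemma 6. □

## 5 Examples

Let $n\ge2$, and let $\mathcal E$ be symmetric about the origin. Let $U$ be the unit ball of a norm, and put $W(t)=|tU\cap\mathcal E|$. For $c\in\mathcal E/n$ and $0<\sigma\le1$,

$$W(t)/4\le|(c+tU)\cap\mathcal E|\le W(t),\qquad W(\sigma t)\ge\sigma^nW(t). \tag{7}$$

The first inequality holds because $X=(c+tU)\cap\mathcal E$ contains $c+(1-1/n)(tU\cap\mathcal E)$. The second follows from the Brunn–Minkowski inequality, since $(X-X)/2\subseteq tU\cap\mathcal E$. The third follows by scaling.

Our first example has no hypothesis on volumes.

**Corollary 1** *Let*

$$f(x)=\psi\Big(\min_{1\le j\le k}\big(\|x-c_j\|_U+\beta_j\big)\Big),$$

*where the norm, the strictly increasing function $\psi$, the centers $c_j\in\mathcal E/n$ and the offsets $\beta_j$ are unknown. Suppose that $\mathcal E\subseteq DU$ and that, for some $\rho>0$,*

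$$\|c_i-c_j\|_U>(2k+2)\rho\quad(i\ne j),\qquad0\le\beta_j\le\rho/n .$$

*Let $0<\varepsilon\le\min(\rho/2,D)$. Given $k$ and $D/\varepsilon$, Figure 4 uses $\operatorname{poly}(n,k,\log(D/\varepsilon),\log(1/\gamma))$ evaluations. With probability at least $1-\gamma$ it returns exactly $k$ points, one within $U$-distance $\varepsilon$ of each center.*

*Proof* The algorithm only compares values, so we may take $\psi$ to be the identity. Take $m=k$ and $g_j=\|\cdot-c_j\|_U+\beta_j$.

For $t\ge\rho$ we have $t-\beta_j\ge(1-1/n)t$. By (7), $|\{g_j<t\}|\ge W(t)/16$, while $|\{f\le t\}|\le kW(t)$.

For $t\le\rho$, the level set lies in the $k$ balls $c_j+\rho U$. If $b(x,y)\le t$, two of the $k+1$ test points lie in the same ball, so $\|x-y\|_U\le2k\rho$. Then $x$ and $y$ lie in the same ball. The valleys are therefore the non-empty sets $\{g_j\le t\}$, and for $t>\beta_j$ the $j$-th well has share one in its valley.

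Thus $(g_j,\beta_j+\varepsilon)$ is a local $1/(16k)$-well. Its floor has volume at least $(\varepsilon/D)^n/4$. Apply Theorem 4 with $\gamma/k$ in place of $\gamma$, and then Lemma 6. □

**Remark 4** Let $\mathcal E=[-1,1]^n$, and let $f$ be the Euclidean distance to $\{0,e_1/n,\dots,e_n/n\}$. Steepest descent with small steps reaches the origin only from $\{x:x_j\le1/(2n)\text{ for all }j\}$, a set of relative volume less than $2^{1-n}$. Uniform multistart with this local search needs more than $2^{n-1}$ starts on average to list the $n+1$ global minimizers. Corollary 1 lists them at polynomial cost.

The second example determines the exponential rate for functions with quadratic growth.

**Corollary 2** *Let $\mathcal E$ be the Euclidean unit ball, and let $C\subset\mathcal E/n$ be a non-empty set of at most $k$ points. Suppose that*

$$\operatorname{dist}(x,C)^2\le f(x)\le\chi\operatorname{dist}(x,C)^2,$$

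*with $k$ and $\chi\ge1$ known. For $0<\varepsilon\le1$,*

$$k\,\chi^{n/2}\operatorname{poly}\big(n,\log(2k\chi/\varepsilon)\big)$$

*evaluations suffice to evaluate, with probability at least $1/2$, a point within $\varepsilon$ of every member of $C$. If $\chi^{n/2}\ge2$ and $\varepsilon$ is small enough, a budget of $\chi^{n/2}/3$ is necessary even for $k=2$.*

*Proof* By (7), for each $c\in C$ the pair $(\chi\|\cdot-c\|^2,\varepsilon^2)$ is a well with share $\chi^{-n/2}/(4k)$. Its level sets admit $\kappa=4$, as in Theorem 3. Apply Theorem 2 with accuracy $\varepsilon^2$ and $\Delta=4\chi$, and repeat $\lceil\log_2(2k)\rceil$ times. For the lower bound, use the functions $f_c^2$ of Theorem 3 with $s^2=\chi$, $C=\{0,c\}$ and $\varepsilon<t_*/s$. □

## 6 Final remarks

A convex well can be found at a cost polynomial in the dimension and in the inverse of its volume share, whatever the function does elsewhere. A non-monotone walk makes this possible because it can return from any region that it enters. Pruning by barriers then bounds the number of simultaneous searches without losing a well.

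The results have two limitations. First, the degrees of our polynomials are large. The parameters were chosen to shorten the proofs, and we report no numerical tests. Second, a well that is narrower than its valley by a constant factor in every direction has an exponentially small share. Theorem 3 shows that no algorithm avoids this cost in the worst case.

We do not know whether the linear dependence on $1/\alpha$ in Theorem 2 extends to the ill conditioned wells of Theorem 1. It would also be useful to prove similar bounds for the continuously adapted populations used in practice [6, 7].
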